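\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\thetaa}{\boldsymbol{\theta}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\begin{document}

\title{A Short Analysis of Exact Passive-Aggressive Ranking with Interval Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the mistake bound of Manwani and Chandra for exact passive-aggressive (PA) ranking with interval labels. The proof never solves the update problem, so it needs no Lagrange multipliers or support sets. It rests on the fact that each constraint has a threshold of its own. Any predictor can therefore be made feasible for an example by a move whose length equals the norm of its loss vector. The resulting bound is stronger than the original one. The same tools give the PA-I and PA-II bounds in a few lines each. The constant stated earlier for PA-I fails for instances of small norm, and we find the optimal one. A single exchange argument shows that all three algorithms keep the thresholds in order.
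\end{abstract}

\begin{IEEEkeywords}
Ordinal regression, interval labels, passive-aggressive, projections, mistake bounds.
\end{IEEEkeywords}

\section{Introduction}
In ordinal regression, a learner assigns each instance one of $K$ ordered labels, such as a rating or an age group. A common model computes a linear score and compares it with $K-1$ thresholds. It can be trained in batch with a large margin objective \cite{Chu,Li} or online with a Perceptron rule \cite{PRank}. Sometimes an annotator supplies only an interval containing the label. Antoniuk et al.\ \cite{Antoniuk} gave a loss function for such data, and Manwani \cite{PRIL} gave a Perceptron rule.

Passive-aggressive (PA) learning \cite{Crammer} moves to the nearest predictor that fits the current example with a margin. Its variants PA-I and PA-II replace the constraint by a penalty. Manwani and Chandra \cite{MC} extended all three to ranking with interval labels.\footnote{Theorem numbers and comments refer to the arXiv text \cite{MC}. We have not compared it with the journal version \cite{MCj}.} We take their main theorem to be the mistake bound of PA against an arbitrary predictor \cite[Theorem~4]{MC}, and we treat their other five theorems as well. Their proof, the only one we know of, solves the KKT conditions in terms of two support sets, substitutes the solution into a potential, and estimates the cross terms. It also assumes that thresholds outside the support sets have zero loss, which can fail (Section~\ref{sec:gap}).

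The general tools we use are known. The potential and the final quadratic inequality are those of Crammer et al.\ \cite{Crammer}, whose bound for one constraint per trial is the model for ours. Lemma~\ref{lem:loss}(a) is an explicit case of Hoffman's error bound \cite{Hoffman}. Distances to constraint sets have been used to control losses in separable continual learning; see \cite{Evron}. For PA-I and PA-II we use the standard one-step inequality for implicit updates \cite{Kulis}, \cite[Section~5]{CO}, and our PA-I bound is the usual regret bound for such updates with the Lipschitz constant worked out. Exchanging adjacent thresholds is an idea used in the batch setting by Li and Lin \cite{Li}. What we add is the observation that moving the thresholds of the \emph{competing} predictor removes any need to know which constraints are active. Everything we use is proved below.

The contributions are the following.
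\begin{itemize}
\item[a] We prove a stronger form of the PA mistake bound from two elementary facts about the loss. The whole argument consists of Lemma~\ref{lem:loss}, Eqs.~(\ref{eq:opt})--(\ref{eq:sum}) and the proof of Theorem~\ref{thm:PA}.
\item[b] We recover the PA-II bound exactly. We recover the PA-I bound for all parameter values at which it is true, and correct it for the others.
\item[c] We replace three order preservation proofs by one.
\end{itemize}
Section~II sets up the loss and Section~III the algorithms. Section~IV deals with the order of the thresholds and Section~V with the mistake bounds. Section~VI contains examples, and Section~VII concludes.

\section{Ranking with Interval Labels}
A predictor is a vector $\zz=(\ww,\thetaa)\in\R^d\times\R^{K-1}$. It gives an instance $\xx$ the least label $i$ with $\ww\cdot\xx<\theta_i$, where $\theta_K=\infty$. At trial $t=1,\ldots,T$ the learner receives $\xx^t\in\R^d$ and then an interval label $[y_l^t,y_r^t]$ with $1\le y_l^t\le y_r^t\le K$. For $1\le i\le K-1$, put
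\[
\sigma_i^t=\begin{cases}
+1, & i<y_l^t,\\
0, & y_l^t\le i<y_r^t,\\
-1, & i\ge y_r^t.
\end{cases}
\]
The loss vector $\bl^t(\zz)\in\R^{K-1}$ has entries
\[
\ell_i^t(\zz)=\big[1-\sigma_i^t(\ww\cdot\xx^t-\theta_i)\big]_+
\quad\text{if }\sigma_i^t\ne0,
\]
and $\ell_i^t(\zz)=0$ otherwise. Here $[a]_+=\max(0,a)$. The interval insensitive absolute error counts the thresholds with $\sigma_i^t\neq0$ that lie on the wrong side of the score. Each of them has loss at least $1$. Hence both $\norm{\bl^t(\zz)}_1$ and $\norm{\bl^t(\zz)}^2$ bound this error. Norms without a subscript are Euclidean.

Throughout, we write
\begin{align*}
R&=\max_t\norm{\xx^t}, & c&=\min_t\,(y_r^t-y_l^t),\\
m&=K-c-1, & D&=1+mR^2.
\end{align*}
At each trial at most $m$ of the $\sigma_i^t$ are nonzero. If $m=0$ all losses vanish, so we assume $m\ge1$.

\begin{lemma}(Loss and Distance)\label{lem:loss}
For every trial $t$:
\begin{itemize}
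\item[(a)] for every $\zz$ there is a $\qq$ with $\bl^t(\qq)=\zero$ and $\norm{\zz-\qq}=\norm{\bl^t(\zz)}$;
\item[(b)] $\norm{\bl^t(\zz)-\bl^t(\zz')}\le\sqrt D\,\norm{\zz-\zz'}$ for all $\zz,\zz'$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Keep $\ww$ and replace each $\theta_i$ by $\theta_i-\sigma_i^t\ell_i^t(\zz)$. This raises the margin $\sigma_i^t(\ww\cdot\xx^t-\theta_i)$ by $\ell_i^t(\zz)$, which removes the $i$th loss and affects no other.

(b) At most $m$ entries of the difference are nonzero, and the $i$th has absolute value at most $R\norm{\ww-\ww'}+|\theta_i-\theta_i'|$. By the triangle and Cauchy--Schwarz inequalities, its norm is at most
\[
\sqrt m\,R\norm{\ww-\ww'}+\norm{\thetaa-\thetaa'}\le\sqrt D\,\norm{\zz-\zz'}.\qedhere
\]
\end{proof}

\section{The Exact Passive-Aggressive Updates}
The three algorithms of \cite{MC} start from $\zz^1=\zero$ and set
\begin{equation}\label{eq:update}
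\zz^{t+1}=\arg\min_{\zz}\;\tfrac12\norm{\zz-\zz^t}^2+\Phi_t(\zz).
\end{equation}
With the slack variables eliminated, and for a parameter $C>0$, the penalties are as follows.
\begin{itemize}
\item PA: $\Phi_t(\zz)=0$ if $\bl^t(\zz)=\zero$, and $\Phi_t(\zz)=\infty$ otherwise.
\item PA-I: $\Phi_t(\zz)=C\norm{\bl^t(\zz)}_1$.
\item PA-II: $\Phi_t(\zz)=C\norm{\bl^t(\zz)}^2$.
\end{itemize}
No order is imposed on the thresholds. Each $\Phi_t$ is nonnegative, convex and lower semicontinuous, and it is finite somewhere by Lemma~\ref{lem:loss}(a). So the minimizer exists and is unique. As in \cite{MC}, the object of the analysis is this exact minimizer.\footnote{The first display of the PA objective in \cite{MC} lacks the factor $\frac12$ on the threshold term; the Lagrangian and the updates there include it. The support class routines of \cite{MC} are a proposed way of computing the minimizer. We neither use nor certify that pseudocode.}

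Let $\bg^t=\zz^t-\zz^{t+1}$ and $s_t=\norm{\bg^t}$. For every $\qq$ with $\Phi_t(\qq)<\infty$,
\begin{equation}\label{eq:opt}
\bg^t\cdot(\qq-\zz^{t+1})\le\Phi_t(\qq)-\Phi_t(\zz^{t+1}).
\end{equation}
To see this, move from $\zz^{t+1}$ a fraction $\varepsilon$ of the way to $\qq$. By convexity, the change in the objective is at most $\varepsilon$ times the right side minus the left side of (\ref{eq:opt}), plus $O(\varepsilon^2)$. The change is nonnegative, so letting $\varepsilon\downarrow0$ gives (\ref{eq:opt}). For PA the right side is $0$, and (\ref{eq:opt}) is the obtuse angle property of a projection.

\section{Correctness of the Threshold Order}
The next statement contains Theorems~1--3 of \cite{MC}. The mistake bounds do not depend on it.

\begin{theorem}(Order Preservation for PA, PA-I and PA-II)
If $\theta_1^t\le\dots\le\theta_{K-1}^t$, then $\theta_1^{t+1}\le\dots\le\theta_{K-1}^{t+1}$.
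\end{theorem}
\begin{proof}
Suppose $\theta_i^{t+1}>\theta_{i+1}^{t+1}$, and exchange these two coordinates of $\zz^{t+1}$. The quadratic term in (\ref{eq:update}) changes by
\[
(\theta_i^{t+1}-\theta_{i+1}^{t+1})(\theta_i^t-\theta_{i+1}^t)\le0.
\]
If $\sigma_i^t=\sigma_{i+1}^t$, the two losses are just exchanged. Otherwise $\sigma_i^t\ge0\ge\sigma_{i+1}^t$, so lowering the $i$th threshold and raising the next one increases neither loss. In both cases $\Phi_t$ does not increase. We have found a second minimizer of (\ref{eq:update}), which is impossible.
\end{proof}

\section{Mistake Bound Analysis}
Fix any sequence of examples and any predictor $\vv\in\R^d\times\R^{K-1}$. Write $\bl^t=\bl^t(\zz^t)$ for the loss of the learner and $\bl^{t*}=\bl^t(\vv)$ for that of $\vv$. The \emph{ideal case} is the one in which every $\bl^{t*}$ is zero. Let $\Delta_t=\norm{\zz^t-\vv}^2-\norm{\zz^{t+1}-\vv}^2$. Substituting $\zz^t=\zz^{t+1}+\bg^t$ gives
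\begin{equation}\label{eq:delta}
\Delta_t=s_t^2-2\,\bg^t\cdot(\vv-\zz^{t+1}).
\end{equation}
Since the sum telescopes and $\zz^1=\zero$,
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\Delta_t\le\norm{\vv}^2.
\end{equation}

\begin{theorem}(PA, General Case)\label{thm:PA}
Let $U=\big(\sum_{t}\norm{\bl^{t*}}^2\big)^{1/2}$. Then PA satisfies
\[
\sum_{t=1}^T\norm{\bl^t}^2\le D\,\big(\norm{\vv}+2U\big)^2.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:loss}(a), some $\qq^t$ at distance $\norm{\bl^{t*}}$ from $\vv$ has zero loss at trial $t$. By (\ref{eq:opt}), $\bg^t\cdot(\qq^t-\zz^{t+1})\le0$. So (\ref{eq:delta}) gives
\[
\Delta_t\ge s_t^2-2\,\bg^t\cdot(\vv-\qq^t)\ge s_t^2-2s_t\norm{\bl^{t*}}.
\]
Put $S=(\sum_t s_t^2)^{1/2}$ and sum over $t$. By (\ref{eq:sum}) and Cauchy--Schwarz, $S^2-2SU\le\norm{\vv}^2$. Hence
\[
S\le U+\sqrt{U^2+\norm{\vv}^2}\le\norm{\vv}+2U.
\]
Finally $\bl^t(\zz^{t+1})=\zero$, so Lemma~\ref{lem:loss}(b) gives $\norm{\bl^t}^2\le Ds_t^2$. Therefore $\sum_t\norm{\bl^t}^2\le DS^2$.
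\end{proof}

The bound in \cite[Theorem~4]{MC} on the same sum is
\[
D^2\big(\norm{\vv}+4mU\big)^2.
\]
It follows at once, because $D\ge1$ and $m\ge1$. Taking $U=0$ in Theorem~\ref{thm:PA} gives \cite[Corollary~1]{MC}.

\begin{corr}(PA, Ideal Case)\label{cor:PA}
In the ideal case, PA satisfies $\sum_t\norm{\bl^t}^2\le D\norm{\vv}^2$.
\end{corr}

For PA-I and PA-II the penalty is finite, so we may take $\qq=\vv$ in (\ref{eq:opt}). Together with (\ref{eq:delta}) and (\ref{eq:sum}), this yields
\begin{equation}\label{eq:soft}
\sum_{t=1}^T\big(s_t^2+2\Phi_t(\zz^{t+1})\big)\le\norm{\vv}^2+2\sum_{t=1}^T\Phi_t(\vv).
\end{equation}

\begin{theorem}(PA-I, General Case)\label{thm:PAI}
For every $C>0$, PA-I satisfies
\[
\sum_{t=1}^T\norm{\bl^t}_1\le\sum_{t=1}^T\norm{\bl^{t*}}_1+\frac{\norm{\vv}^2}{2C}+\frac{CmDT}{2}.
\]
In particular, if $G\ge mD$, $\vv\ne\zero$ and $C=\norm{\vv}/\sqrt{GT}$, then
\begin{equation}\label{eq:tuned}
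\sum_{t=1}^T\norm{\bl^t}_1\le\sum_{t=1}^T\norm{\bl^{t*}}_1+\sqrt{GT}\,\norm{\vv}.
\end{equation}
\end{theorem}
\begin{proof}
The vector $\bl^t-\bl^t(\zz^{t+1})$ has at most $m$ nonzero entries. By Lemma~\ref{lem:loss}(b), its $1$-norm is at most $\sqrt{mD}\,s_t$. Thus
\begin{align*}
2C\norm{\bl^t}_1&\le2\Phi_t(\zz^{t+1})+2C\sqrt{mD}\,s_t\\
&\le2\Phi_t(\zz^{t+1})+s_t^2+C^2mD.
\end{align*}
Sum over $t$, apply (\ref{eq:soft}) and divide by $2C$.
\end{proof}

Theorem~5 of \cite{MC} asserts (\ref{eq:tuned}) with $G=1+2m^2R^2$; its proof fixes the same value of $C$ as above. This $G$ is at least $mD$ exactly when
\begin{equation}\label{eq:range}
m^2R^2\ge m-1,
\end{equation}
which holds, for instance, whenever $R\ge\frac12$. Under (\ref{eq:range}), that theorem follows from Theorem~\ref{thm:PAI}. Section~\ref{sec:tight} shows that it is false whenever (\ref{eq:range}) fails.

\begin{corr}(PA-I, Ideal Case)\label{cor:PAI}
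In the ideal case, PA-I with $C=\norm{\vv}/\sqrt{mDT}$ satisfies $\sum_t\norm{\bl^t}_1\le\sqrt{mDT}\,\norm{\vv}$.
\end{corr}

The last two statements are Theorem~6 and Corollary~3 of \cite{MC}.

\begin{theorem}(PA-II, General Case)
For every $C>0$, PA-II satisfies
\[
\sum_{t=1}^T\norm{\bl^t}^2\le\Big(D+\frac1{2C}\Big)\Big(\norm{\vv}^2+2C\sum_{t=1}^T\norm{\bl^{t*}}^2\Big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:loss}(b) and Cauchy--Schwarz,
\begin{align*}
\norm{\bl^t}^2&\le\big(\sqrt D\,s_t+\norm{\bl^t(\zz^{t+1})}\big)^2\\
&\le\Big(D+\frac1{2C}\Big)\big(s_t^2+2\Phi_t(\zz^{t+1})\big).
\end{align*}
Sum over $t$ and apply (\ref{eq:soft}).
\end{proof}

\begin{corr}(PA-II, Ideal Case)
In the ideal case, PA-II satisfies $\sum_t\norm{\bl^t}^2\le(D+\frac1{2C})\norm{\vv}^2$.
\end{corr}

\section{Examples}
These examples justify our comments on the constants and on the earlier proof. None is needed for the theorems above.

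\subsection{Sharpness in the Ideal Case}\label{sec:tight}
Fix $R\ge0$ and $1\le m\le K-1$. Take $T=1$, an instance $\xx$ of norm $R$, and the label $[m+1,K]$. Let $\vv$ have weight vector $m\xx/D$, its first $m$ thresholds equal to $-1/D$, and the rest equal to $0$. Each of its $m$ margins is $(mR^2+1)/D=1$, so $\vv$ is ideal. Also $\norm{\vv}^2=(m^2R^2+m)/D^2=m/D$. Every algorithm starts from $\zero$, so whatever the value of $C$,
\[
\norm{\bl^1}^2=\norm{\bl^1}_1=m=D\norm{\vv}^2=\sqrt{mD}\,\norm{\vv}.
\]
Thus Corollaries~\ref{cor:PA} and~\ref{cor:PAI} hold with equality, and (\ref{eq:tuned}) fails for every $G<mD$.

\subsection{The Coefficient of $U$}
Take $K=2$, $\xx^t=\zero$, and exact labels $1,2,1,2,\ldots$, so that $D=1$. The threshold of PA runs through $0,1,-1,1,\ldots$, and its total squared loss is $4T-3$. For $\vv=\zero$ we have $U^2=T$. So the coefficient $2$ in Theorem~\ref{thm:PA} cannot be replaced by a smaller absolute constant.

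\subsection{Positive Loss Outside the Support Sets}\label{sec:gap}
Take $K=3$ and $d=1$. After the instance $0$ with label $[1,2]$, PA has $w=0$ and $\thetaa=(0,1)$. Now present the instance $2$ with label $[3,3]$. The loss vector is $(1,2)$. Projecting onto the second constraint alone gives $w=\frac45$ and $\thetaa=(0,\frac35)$. The first margin is then $\frac85>1$, so this point is the PA update and the first constraint is inactive. The first threshold is therefore outside the support sets, although its loss was $1$. Lemma~\ref{lem:loss}(b) accounts for such thresholds automatically.

\section{Conclusions}
The mistake bound for exact PA ranking follows from two comparisons between loss and distance. The loss of the competing predictor bounds its distance from the feasible set, and the length of a step bounds the loss of the learner. No formula for the update is needed. This shortens the proof, replaces $D^2$ by $D$, and replaces $4(K-c-1)$ by $2$. The bounds for PA-I and PA-II and the ordering of the thresholds also follow directly from the optimization problem that defines the update.

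\end{document}
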